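# ASYMPTOTICALLY OPTIMAL SEARCH FOR A MAXIMUM WITH MEASUREMENTS OF FINITE ACCURACY

Claude

*Autonomous unpublished manuscript*

An experimenter seeking the best setting of a process seldom sees the exact response. A specimen bears a load or fails, or a meter shows a few digits. For exact values of a unimodal function of one variable, the search problem was settled by Kiefer [1]. Fibonacci search spends about 1.44 evaluations on each halving of the interval, and Witzgall [2] observed that concavity does not improve the worst case. Avriel and Wilde [3] allowed for finite accuracy by keeping the trial points a distance $\delta$ apart, but still counted each value as one measurement, however many digits were needed to tell it from the others. The cost of those digits has been studied for the extreme member of an unstructured list [4,5]. One-bit questions have also been studied for convex problems [6,7]. I know of no corresponding result for unimodal functions.

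The present paper determines this cost, including its leading constant, in every fixed number $d$ of variables. Suppose the function has convex level sets, has slope at most $\kappa$, and rises toward its peak with slope at least 1. Suppose the instrument has $q$ possible readings, separated by adjustable marks, and put $k=\log_q\kappa$. For large $k$, each halving of the distance to the peak then costs, in the long run, about $dk/\log_2k$ measurements. Randomization does not reduce this number.

The cost per halving is therefore unbounded, although it is bounded for concave functions and for the zero of a monotone function. It is nevertheless smaller, by a factor of order $\log k$, than the cost of a Fibonacci search reading $k$ digits of each value. The strategy attaining it examines many points together, as in block search [8], even though measurements are made one at a time. A companion theorem treats integer-valued functions of one variable, with a bound on the values in place of the slope. It covers deterministic strategies asking arbitrary yes-or-no questions about single values.

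Let $Q=[0,1]^d$ and $|x|=\max_i|x_i|$. Logarithms without a subscript have base 2. Call $y:Q\to[0,\kappa]$ *admissible* if every level set

$$(1)\quad S_t=\{x\in Q:\ y(x)\ge t\}$$

is convex, if

$$(2)\quad |y(x)-y(x')|\le\kappa|x-x'|,$$

and if there is a point $x^*\in Q$ such that

$$(3)\quad y(x+\lambda(x^*-x))\ge y(x)+\lambda|x^*-x|,\qquad x\in Q,\quad 0\le\lambda\le1.$$

For $d=1$ this says that $y$ is unimodal, with slopes between 1 and $\kappa$ in absolute value. Condition (3) plays the part of the resolution hypothesis of [3].

A *measurement* consists of choosing a point $x$ and marks $t_1\le\dots\le t_{q-1}$, and learning how many marks are at most $y(x)$. For $q=2$ it is a pass-or-fail test. A digital meter with adjustable zero and range is another instance. A *strategy* chooses each measurement in the light of the earlier readings and finally announces a point. It *succeeds* if this point is within $\varepsilon$ of $x^*$. Only measurements are counted, and no separation between trial points is required.

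We shall show that the number of measurements needed is asymptotic to

$$(4)\quad T=\frac{k}{\log k}\left(d\log\frac1\varepsilon+\frac{d-1}{2}\log\kappa\right),\qquad k=\log_q\kappa .$$

Here $d$ is fixed, $k\to\infty$, and the estimates are uniform in $q\ge2$ and $0<\varepsilon\le1/\kappa$. Implied constants may depend on $d$. Note that

$$(5)\quad \log(1/\varepsilon)\ge\log\kappa\ge k .$$

The strategy rests on the fact that the largest of many numbers can be measured almost as cheaply as one of them. Sharper forms of the first lemma are known [4,5], but the following form can be applied within itself.

Divide the integers in $[0,\beta^h)$ into $\beta$ equal intervals, divide each of these likewise, and continue down to single integers. A *check* asks whether an unknown integer $u$ is at least a given number. A *refinement* of one of these intervals by $u$ tells which of its $\beta$ parts contains $u$, or is nearest to $u$ if none does.

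**Lemma 1:** The maximum of $K$ unknown integers in $[0,\beta^h)$ can be found with at most $h+3K$ checks and $h+3K$ refinements.

**Proof:** Keep a queue of surviving numbers and a chain of intervals $I_0\supset\dots\supset I_j$, where $I_0$ is the whole range. Let $I_i=I_0$ for $i<0$ and $I_i=I_h$ for $i>h$. Start with $j=0$ and all the numbers in the queue. Two conditions are maintained:

(a) the maximum survives and is not below $I_j$;

(b) the survivor $p$ places from the back is not above $I_{j-p}$, the last survivor having $p=0$.

Check whether the front survivor is above $I_j$. If it is, it exceeds the last survivor, so delete the last survivor and decrease $j$ by one. If it is not, refine $I_j$ by it to obtain $I_{j+1}$, move it to the back, and increase $j$ by one. No refinement is needed when $j\ge h$. Both steps preserve (a) and (b).

Stop when $j=h+K-1$. No survivor is then above $I_h$, so the maximum is the single integer in $I_h$. There are fewer than $K$ steps of the first kind, and hence fewer than $h+2K$ of the second.

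**Lemma 2:** Let $K\le k/\log^3k$ groups of points be given, each with at most $2^d$ members, and put

$$W=\max_{\text{groups}}\ \min_{x\text{ in the group}}y(x).$$

Suppose $W$ is known to lie in $[t,t+A]$. Let $\eta>0$, and suppose $g=\max\{0,\log_q(A/\eta)\}\le2k$. Then $g+o(k)$ measurements suffice to find a number $t'\ge t$ with $W<t'+\eta$, together with a group on which $y\ge t'$.

**Proof:** Put $r=2^d$, $B=\lceil\log k\rceil$, $\beta=q^{B^2}$, and $h=\lfloor g/B^2\rfloor+1$. Let $u(x)$ be the integer in $[0,\beta^h)$ nearest to $\lfloor(y(x)-t)/\eta\rfloor$. Apply Lemma 1 to the minima of $u$ over the groups. Their maximum is $\lfloor(W-t)/\eta\rfloor$.

A check costs at most $r$ measurements. A refinement asks for the least of at most $r$ integers in $[0,\beta)$, namely the indices of the parts selected by the members of a group. Find this by a second use of Lemma 1, with the order reversed, base $q^B$, and exponent $B$. In this inner use a check costs one measurement and a refinement costs $B$.

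Finally put $t'=t+\eta\lfloor(W-t)/\eta\rfloor$, and test every point against $t'$ to find the group. The total is at most

$$(h+3K)\big(r+(B+3r)(B+1)\big)+rK=g+O(k/\log k).$$

Two geometric facts are also needed. Dividing every edge of a parallelepiped $E$ into $\lceil k^2\rceil$ equal parts divides $E$ into *cells*. Put $\theta=(\log^5k)/k$.

**Lemma 3:** For large $k$, one can select at most $k/\log^3k$ cells so that every closed convex subset of $E$ with volume at least $\theta\operatorname{vol}E$ contains a selected cell.

**Proof:** We may take $E$ to be the unit cube. A convex body lies in a $(d+2)$-fold enlargement of its largest inscribed simplex, so it suffices to treat simplices of volume at least $(d+2)^{-d}\theta$. The cells meeting the boundary of a simplex have total volume $O(k^{-2})$. Each such simplex therefore contains a fraction at least $\frac12(d+2)^{-d}\theta$ of the cells.

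Which cells a simplex contains depends only on which grid vertices it contains. Half-spaces cut only $k^{O(1)}$ different subsets from these vertices, so there are $k^{O(1)}$ possible sets of cells. A random selection of $\lfloor k/\log^3k\rfloor$ cells misses any one of these sets with probability at most $\exp(-c_d\log^2k)$, where $c_d>0$. Hence some selection misses none.

Say that a parallelepiped $E$ *frames* $S$ if $S\subset E$ and the concentric copy of $E$, reduced by the factor $\Gamma$, lies in $S$. The constant $\Gamma=\Gamma(d)$ is fixed in the next proof.

**Lemma 4:** Given a simplex $\Delta\subset S_t$ of positive volume, a frame for $S_t$ can be found with $O(1+\log(\operatorname{vol}S_t/\operatorname{vol}\Delta))$ pass-or-fail tests.

**Proof:** Choose affine coordinates $z$ in which $\Delta$ is a fixed simplex containing the cube $|z|\le1$. Choose an integer $\rho=\rho(d)$ so large that every point with $|z|=\rho$ has a barycentric coordinate of absolute value at least 2. Test all integer points with $|z|=\rho$ for membership in $S_t$; points outside $Q$ need no test. If one belongs, it can replace a vertex of $\Delta$ so as to at least double the volume. Make this replacement and begin again.

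Suppose none belongs. If $S_t$ contained a point $p$ with $|p|\ge2\rho$, convexity would put in $S_t$ the cube of radius $1/2$ about $\rho p/|p|$. This cube contains an integer point with $|z|=\rho$, a contradiction. Thus the cube $|z|\le2\rho$ frames $S_t$, with $\Gamma=2\rho$.

The *level search* can now be defined. It keeps a level $t$ and a frame $E$ for $S_t$, starting with $t=0$ and $E=Q$. Let $\ell$ be the diameter of $E$, and let $w$ be the side of the largest axis-parallel cube in $E$. If $\ell\le\varepsilon$, announce the center of $E$. Otherwise perform the following round.

(i) Select cells by Lemma 3, discarding those not contained in $Q$.

(ii) Apply Lemma 2 to their vertex sets, with

$$(6)\quad A=\kappa w,\qquad \eta=\ell/k .$$

(iii) Starting from a simplex spanned by vertices of the cell found, use Lemma 4 to frame $S_{t'}$. Replace $t$ by $t'$ and $E$ by the new frame.

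**Lemma 5:** For large $k$, the level search succeeds for every admissible function and uses at most $(1+o(1))T$ measurements.

**Proof:** Write $V=y(x^*)$. Since $\operatorname{vol}S_t\ge\Gamma^{-d}\operatorname{vol}E$, some selected cell lies in $S_t$, so $W\ge t$. By (2), $S_t$ contains a cube of side $(V-t)/\kappa$. Therefore

$$(7)\quad t\le W\le V\le t+\kappa w .$$

As $w\le\ell$, the hypotheses of Lemma 2 hold. The cell found lies in $S_{t'}$ by convexity, and step (iii) costs $O(\log k)$. Every frame contains $x^*$, so the announcement is correct.

Consider a coordinate axis along which $E$ has extent $\ell$. Over any section perpendicular to this axis, $E$ contains two cones of total height $\ell$. Hence

$$(8)\quad \text{each such section has }(d-1)\text{-dimensional volume at most }d\operatorname{vol}E/\ell .$$

The set $S_{t'+\eta}$ contains no selected cell, so its volume is less than $\theta\operatorname{vol}E$. If $x\in S_{t'}$ and $|x-x^*|\ge2\eta$, then (3) puts $(x+x^*)/2$ in $S_{t'+\eta}$. The other points of $S_{t'}$ lie in a slab of thickness $4\eta$. Thus (8) gives

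$$\operatorname{vol}S_{t'}\le(2^d\theta+4d/k)\operatorname{vol}E .$$

Each round therefore divides the volume of the frame by at least $2^\gamma$, where

$$\gamma=\log k-5\log\log k-O(1).$$

Number the rounds from zero, and put $D=d\log(1/\varepsilon)+\log d$. In round $i$ we have $\operatorname{vol}E\le2^{-i\gamma}$ and $\ell>\varepsilon$. Also $w^{d-1}\le d\operatorname{vol}E/\ell$ by (8). Consequently

$$(9)\quad (d-1)\log(\ell/w)\ge i\gamma-D .$$

By (3) and (7), the diameter of $S_t$ is at most $2\kappa w$, so $\ell/w\le2\Gamma\kappa$. Round $i$ can therefore occur only if $i\gamma\le D+(d-1)\log\kappa+O(1)$. Its cost is at most

$$(10)\quad k\max\left\{0,\ 1-\frac{\log(\ell/w)}{\log\kappa}\right\}+o(k).$$

The rounds with $i\gamma\le D$ cost at most $(k+o(k))(D/\gamma+1)$ in all. Later rounds occur only for $d\ge2$. By (9), their leading terms in (10) are bounded by a progression falling linearly from $k$ to zero in $(d-1)(\log\kappa)/\gamma$ steps. Adding these contributions and using (5) gives $(1+o(1))T$.

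Note that a round never separates values that differ by much less than $\eta$, and it does not measure the losing points accurately. A near tie among many points thus costs hardly more than a near tie between two. The following theorem shows that a function can force such a tie in every round.

**Theorem 1:** For fixed $d$ and $k\to\infty$, uniformly in $q\ge2$ and $0<\varepsilon\le1/\kappa$, the least number of measurements that guarantees success for all admissible functions is $(1+o(1))T$. Moreover, there is a quantity $\alpha=\alpha(d,k)\to0$ such that every randomized strategy limited to $(1-\alpha)T$ measurements succeeds with probability at most $\alpha$ on some admissible function.

**Proof:** By Lemma 5 it suffices to prove the last statement. We construct a random admissible function on which every deterministic strategy with so few measurements is unlikely to succeed. Averaging then covers randomized strategies. Throughout, $k$ is large.

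First we choose axis-parallel boxes

$$Q=Q_0\supset C_0\supset Q_1\supset C_1\supset\dots\supset Q_R .$$

The first side of $Q_i$ has length $L_i$ and the others have length $s_i$, with $s_0=L_0=1$. At an *early* stage all coordinates are active, and $s_i=L_i$. At a *late* stage all but the first are active. If $e$ coordinates are active at stage $i$, put

$$(11)\quad m_i=\lceil(k\log k)^{1/e}\rceil,\qquad s_{i+1}=\frac{s_i}{4m_i},\qquad \kappa_i=\frac{\kappa s_i}{L_i}.$$

In each active coordinate, divide the middle half of the side of $Q_i$ into $m_i$ equal parts and choose one uniformly at random. In an inactive coordinate, remove $s_i/8$ from each end. This gives $C_i$, one of at least $k\log k$ equally likely boxes with disjoint interiors. Move every face of $C_i$ inward by $s_{i+1}/2$ to obtain $Q_{i+1}$.

Use early stages as long as the resulting side is at least $k\varepsilon$. If $d\ge2$, continue with late stages as long as $\kappa_i\ge k^4$. All these lengths are deterministic. There are at most $\log\kappa$ late stages, and together they remove less than half of the first side. Thus, with $\kappa_R=\kappa s_R/L_R$,

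$$(12)\quad \kappa_i\ge k^4\quad(i<R),\qquad \kappa_R\ge k^2,\qquad L_R\ge k\varepsilon/2 .$$

Choose the first coordinate of $x^*$ uniformly in the middle half of the first side of $Q_R$, and put its other coordinates at the center of $Q_R$. Then $x^*$ lies in the middle half of every side of every $Q_i$.

Next choose $H_0,\dots,H_R$ independently, with $H_i$ uniform on $[\kappa s_i/4,\kappa s_i/2]$, and put

$$(13)\quad G_i=16m_iL_i,\qquad a_0=H_0,\qquad a_{i+1}=a_i+G_i+H_{i+1}.$$

Define $y$ by its level sets. Let $S_t$ be $Q$ for $t\le a_0$, be $Q_i$ at $t=a_i$, be $C_i$ at $t=a_i+G_i$, and be $\{x^*\}$ at the top level $t=a_R+L_R$. Between these levels let the faces move linearly. The graph consists of gentle terraces separated by steep rises of random height.

We verify that $y$ is admissible. Its level sets are convex. Its maximum is at most $2\kappa/3+O(k\log k\log\kappa)$, which is less than $\kappa$ by (5). Between $Q_i$ and $C_i$ each face moves a distance between $s_i/8$ and $s_i$. Between $C_i$ and $Q_{i+1}$ its speed, per unit of $t$, is between $1/\kappa$ and $2/\kappa$. By (11)–(13), all speeds between the levels $a_i$ and $a_{i+1}$ therefore lie in

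$$(14)\quad \left[\frac1\kappa,\ \frac{s_{i+1}}{4L_i}\right].$$

Above $a_R$ the speeds are at least $s_R/(4L_R)\ge1/\kappa$. These lower bounds give (2).

For (3), suppose $t=y(x)$ lies in $[a_i,a_{i+1})$. The point $x+\lambda(x^*-x)$ is at least $\lambda s_{i+1}/4$ inside every face of $S_t$. By (14) its value is at least $\min\{a_{i+1},t+\lambda L_i\}$. Since $|x^*-x|\le L_i$, the function rises with slope at least 1 along the segment until the segment reaches $Q_{i+1}$. Inside $Q_R$ it is linear along each ray from $x^*$, falling by $L_R$ over a distance at most $L_R$. Joining these pieces gives (3).

Now fix a deterministic strategy. For convenience, let it go on measuring in some fixed way after its announcement. Call a measurement *critical for stage $i$* if its point is interior to $C_i$, or if one of its marks lies in $(a_i,a_i+G_i]$. A measurement that is not critical gives the same reading for $y$ as for $\min\{y,a_i\}$. Put

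$$(15)\quad j_i=\lfloor\log_q(\kappa_i/k^3)\rfloor,\qquad J=\sum_{i<R}j_i .$$

Divide the measurements into consecutive, possibly empty, runs numbered $0,\dots,R-1$. Run $i$ ends when it has $j_i$ measurements, or when the next measurement is critical for stage $i$.

Let $F_i$ denote the data $(H_0,C_0,\dots,H_{i-1},C_{i-1})$. The function $\min\{y,a_i\}$ is determined by $F_i$ and $H_i$. By induction, $F_i$ determines the lengths and readings of all runs before run $i$.

Given $F_i$, the next $j_i$ measurements are described by a fixed $q$-ary decision tree, containing fewer than $q^{j_i}$ marks altogether. The level $a_i$ is uniform on an interval of length $\kappa s_i/4$. The probability that one of these marks lies in $(a_i,a_i+G_i]$ is thus at most

$$\frac{4q^{j_i}G_i}{\kappa s_i}\le\frac{64m_i}{k^3}\le\frac1{\log k}.$$

Also, the $j_i\le k$ points that the strategy would choose if its readings came from $\min\{y,a_i\}$ are independent of $C_i$, given $F_i$. The probability that one is interior to $C_i$ is at most $1/\log k$. If neither event occurs, run $i$ has its full length $j_i$.

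Put $\sigma=(2/\log k)^{1/2}$. The expected total shortfall of the runs is at most $\sigma^2J$. With probability at least $1-\sigma$, therefore, they contain at least $(1-\sigma)J$ measurements. This event is determined by $F_R$. When it occurs, so is the announcement of a strategy limited to $(1-\sigma)J$ measurements. Given $F_R$, the first coordinate of $x^*$ is uniform on an interval of length at least $k\varepsilon/4$. Such a strategy consequently succeeds with probability at most $\sigma+8/k$.

It remains to estimate $J$. There are $(1+o(1))d\log(1/\varepsilon)/\log k$ early stages, each with $j_i=k-O(\log k)$. For $d\ge2$, the late stages share a value $m_i=m$ with $\log(4m)=(1+o(1))(\log k)/(d-1)$. After $r$ late stages, $\kappa_i\ge\kappa(4m)^{-r}$. Another late stage therefore occurs whenever $r\log(4m)\le\log\kappa-4\log k$, and for it

$$j_i\ge k\left(1-\frac{r\log(4m)}{\log\kappa}\right)-O(\log k).$$

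These terms add to at least $(1-o(1))(d-1)k\log\kappa/(2\log k)$. Hence $J\ge(1-o(1))T$, which proves the theorem.

In particular, with pass-or-fail tests and $\kappa=1/\varepsilon$, the number of tests needed is asymptotic to

$$(16)\quad \frac{3d-1}{2}\cdot\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

For comparison, an admissible function that is concave needs only $O(\log(\kappa/\varepsilon))$ tests, as the theory of convex bodies [6] would suggest. To see this, keep $t$ and $E$ as before, together with an upper bound $u\ge y(x^*)$, initially $\kappa$. Put $t'=t+(u-t)/4$. Divide each edge of $E$ into $4\Gamma$ parts and test all grid vertices in $Q$ against $t'$.

If $y(x^*)\ge(t+u)/2$, concavity gives $S_{t'}\supset(S_t+x^*)/2$, so $S_{t'}$ contains a whole cell of this grid. If no such cell is found, replace $u$ by $(t+u)/2$. Otherwise replace $t$ by $t'$ and apply Lemma 4. Either way, $O(1)$ tests remove at least a quarter of $u-t$. When $u-t\le\varepsilon$, the center of $E$ is within $\varepsilon$ of $x^*$ by (3). Concavity thus changes the order of the cost once digits are counted.

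We return finally to the hypothesis of [3], that values taken $\delta$ apart on one side of the peak can be distinguished. On a lattice of spacing $\delta$, with values expressed in units of the available accuracy, this gives an integer sequence that increases strictly up to its peak and decreases strictly afterward. Here the lower bound holds for every binary encoding of the values.

**Theorem 2:** Fix $c>1$. Let $y(1),\dots,y(N)$ be such a sequence, with values in $\{1,\dots,M\}$, where $M=\lfloor N^c\rfloor$. Allow a deterministic strategy to ask any yes-or-no question about any single value $y(x)$. As $N\to\infty$, the least number of questions that guarantees finding the peak is

$$(17)\quad \left(c-\frac12+o(1)\right)\frac{\log^2N}{\log\log N},$$

and pass-or-fail tests attain it.

**Proof:** Put $\nu=\log N$, $k=\log M$, and $K=\lfloor k/\log^3k\rfloor$. Suppose the peak is known to lie among $s>1$ consecutive points. Take every $h$-th of them, where $h=\lceil s/K\rceil$. Apply Lemma 2 to these single points, with $t=0$, $A=M$, and $\eta=h$. At a cost of $\log(M/h)+o(k)$ tests, it gives a point $x$ with $y(x)>W-h$.

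If the peak were at or beyond $x+h$, we would have $y(x+h)\ge y(x)+h>W$, which is impossible. The same holds on the left. Thus the search ends if $s\le K$, and otherwise at most $2h-1\le3s/K$ points remain. There are at most $1+\nu/\log(K/3)$ rounds. A round followed by $j$ others has $h\ge(K/3)^j/K$, so it costs at most $c\nu-j\log(K/3)+o(\nu)$. Summing gives the upper bound in (17).

For the lower bound put

$$Z=\lfloor M/(\nu+1)\rfloor,\qquad s_0=N,\qquad s_{i+1}=\lfloor s_i/(4c\nu)\rfloor .$$

An adversary plays round $i$ whenever $s_{i+1}\ge2$. At its start there is an interval $I_i$ of $s_i$ points, none yet questioned. The values outside $I_i$ are fixed, rise strictly toward $I_i$, and are at most $iZ$. Questions about them are answered truthfully.

Mark off $\lfloor Z/s_i\rfloor$ disjoint blocks of $s_i$ consecutive integers in $(iZ,(i+1)Z]$. Call a block *live* if, for every $x\in I_i$, it contains a value consistent with the answers about $y(x)$. Each question has an answer that keeps at least half the live blocks alive, and the adversary gives that answer. The round ends after

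$$(18)\quad j_i=\lfloor\log(Z/s_i)-2\log\nu\rfloor$$

questions about points of $I_i$. For large $N$, at least $\nu^2/2\ge2j_i+1$ live blocks remain.

Since $j_i+1\le c\nu$, the interval $I_i$ contains an unquestioned interval $I_{i+1}$ of $s_{i+1}$ points. On its left, give the $p$-th questioned point of $I_i$, counted from the left, a consistent value in the $2p$-th lowest live block. The unused blocks leave room to fill in the other values in strictly increasing order. Treat the right side symmetrically. This restores the conditions for round $i+1$.

There are fewer than $\nu$ rounds. After the last, at least two unquestioned points and $Z$ unused higher values remain, so the peak can still be placed at either point. If the strategy stops earlier, the adversary completes the construction without further questions. Hence at least $\sum j_i$ questions are necessary. There are $(1+o(1))\nu/\log\nu$ rounds, and (18) gives

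$$j_i\ge(c-1)\nu+i\log\nu-O(\log\nu).$$

Their sum is the lower bound in (17).

Both theorems are asymptotic. They do not give the exact optimum for small $k$, and they make no claim about randomized strategies that ask arbitrary questions.

## ACKNOWLEDGEMENT

Several devices used here are borrowed. The problem of Lemma 1 is that of [4,5], and its queue resembles methods for searching among vectors [9]. Lemma 3 is the usual random construction of a net [10]. Lemma 4 adapts the simplex enlargement of Lenstra [11]. Measuring progress by the volume of a level set is familiar from adaptive random search [12]. The passage from random functions to randomized strategies is that of Yao [13].

## REFERENCES

1. J. Kiefer, "Sequential Minimax Search for a Maximum," Proc. Amer. Math. Soc., 4, 502 (1953).
2. C. Witzgall, "Fibonacci Search with Arbitrary First Evaluation," Fibonacci Quarterly, 10, 113 (1972).
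3. M. Avriel and D. J. Wilde, "Optimality Proof for the Symmetric Fibonacci Search Technique," Fibonacci Quarterly, 4, 265 (1966).
4. R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with Errors in Binary Search Procedures," J. Comput. System Sci., 20, 396 (1980).
5. F. Gao, L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser, and J. Saxe, "Finding Extrema with Unary Predicates," Algorithmica, 9, 591 (1993).
6. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).
7. A. Basu, P. Kerger, and M. Molinaro, "Tight Lower Bounds for Binary First-Order Oracles for Convex Optimization," arXiv:2511.02082 (2025).
8. M. Avriel and D. J. Wilde, "Optimal Search for a Maximum with Sequences of Simultaneous Function Evaluations," Management Science, 12, 722 (1966).
9. D. S. Hirschberg, "On the Complexity of Searching a Set of Vectors," SIAM J. Comput., 9, 126 (1980).
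10. D. Haussler and E. Welzl, "ε-Nets and Simplex Range Queries," Discrete Comput. Geom., 2, 127 (1987).
11. H. W. Lenstra, Jr., "Integer Programming with a Fixed Number of Variables," Math. Oper. Res., 8, 538 (1983).
12. Z. B. Zabinsky and R. L. Smith, "Pure Adaptive Search in Global Optimization," Math. Programming, 53, 323 (1992).
13. A. C. Yao, "Probabilistic Computations: Toward a Unified Measure of Complexity," Proc. 18th IEEE Symposium on Foundations of Computer Science, 222 (1977).
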